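# Critical Kraus rank and optimal infidelity scaling for ancilla-assisted tomography with mixed input states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancilla-assisted process tomography identifies a quantum process from one fixed bipartite input state. With a pure input, adaptive measurements reach the optimal infidelity $O(1/N)$ from $N$ copies. We ask how many Kraus operators a process may have before a given mixed input loses this scaling. We attach a critical rank to every input and prove that valid $O(1/N)$ error bars are attainable exactly up to that rank. For almost every input of rank $s\ge2$ on $\mathbb C^d\otimes\mathbb C^d$, the critical rank is the largest $r<d$ with $(r+1)(d-r-1)<s(d-rs)$. Beyond it the scaling is $\Theta(1/\sqrt N)$, even with collective measurements. Raising $s$ therefore first helps and then hurts, with a peak of about $\sqrt d/2$ at $s\approx\sqrt d$. No mixed input on this space reaches $\sqrt{2d}$. Up to a polylogarithmic factor below the threshold, a random mixed input separates processes almost as well as a maximally entangled one. It then learns channels to infidelity $\varepsilon$ from $O(rd^2/\varepsilon)$ copies, which is optimal among all protocols for $r\ge2$.

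## I. Introduction

Quantum state, detector and process tomography (QST, QDT and QPT) each reconstruct a positive semidefinite operator from data. Infidelity is very sensitive to the small eigenvalues of that operator. Static single-copy schemes typically reach only $1/\sqrt N$ in the worst case, while adaptive ones reach $1/N$ up to logarithms [1–3].

Xiao et al. [4] characterized the $1/N$ scaling for all three tasks and attained it in ancilla-assisted process tomography (AAPT). Their algorithm needs a pure input, and they leave open whether a mixed input can suffice. We pose a quantitative question: **up to what Kraus rank does a given mixed input retain the optimal scaling?** Existing results do not answer it, for three reasons.

(i) The usual requirement on an input is faithfulness, meaning that the output determines the process. Separable and bound entangled states can be faithful [5,6], but faithfulness does not control the infidelity rate. Rates for one fixed target are also too weak a test, since spectral thresholding gives $1/N$ after a target-dependent onset [7]. Uniform guarantees are needed.

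(ii) The known obstructions do not locate a rank threshold. Readout noise can remove the asymptotic advantage of adaptivity [8]. Reverse data-processing inequalities over all states fail for broad classes of channels that do not increase the dimension [9].

(iii) The optimal copy complexity of QPT is known when the experimenter may choose the input [10,11]. Some noisy channels are known to preserve the geometry of low-dimensional subspaces up to an additive error [12]. A $1/N$ rate from a fixed noisy input requires a multiplicative estimate.

In this work we first give a necessary and sufficient condition on the input. We then evaluate it exactly for generic inputs of every rank, using Reineke's theorem on dimension expanders [13], and bound it for all mixed inputs. Finally, we prove a multiplicative estimate with dimension-free constants.

## II. Results

### A. Preliminaries and a visibility index for input states

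Let $d\ge2$ and let the known input $\sigma$ on $\mathbb C^d\otimes\mathbb C^b$ have rank $s$. Write
$$\sigma=\sum_{a=1}^s|\Phi_a\rangle\langle\Phi_a|,\qquad |\Phi_a\rangle=\sum_i|i\rangle\otimes L_a|i\rangle,\qquad \Lambda(Y)=\sum_aL_aYL_a^\dagger .$$
The $b\times d$ matrices $L_a$ are linearly independent. We assume that $\sigma$ is faithful, that is, $\Lambda$ is injective. On $\mathcal H=\mathbb C^m\otimes\mathbb C^d$ put $G_a=I_m\otimes L_a$ and $\Gamma=\mathrm{id}_m\otimes\Lambda$.

Each task provides copies of a state $\omega(S)=\Gamma S\oplus\tau(S)$, where $S\ge0$ is the target.

- **QPT:** $m=d$, and $S$ is a process matrix with $\operatorname{Tr}_1S\le I$. Its rank is the Kraus rank. The number $\tau(S)=1-\operatorname{Tr}\Gamma S$ is the loss probability.
- **QDT** with an ancilla [14]: $m=1$, the detector is $\{S^T,I-S^T\}$, and $\tau(S)=\Lambda(I-S)$.
- **QST** through the known noisy map $\Lambda$: $m=1$, $\operatorname{Tr}S=1$, and $\tau(S)=1-\operatorname{Tr}\Gamma S$.

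We measure the error by the squared Bures distance
$$d_B^2(\hat S,S)=\operatorname{Tr}\hat S+\operatorname{Tr}S-2\operatorname{Tr}\sqrt{\sqrt S\hat S\sqrt S}.$$
Let $x,\hat x$ be the two traces and $\varphi$ the root fidelity of the normalized operators. Then $d_B^2=(\sqrt x-\sqrt{\hat x})^2+2\sqrt{x\hat x}(1-\varphi)$, while the infidelity of [4] is proportional to $1-\varphi^2+(x-\hat x)^2/d^2$. For traces in $[1/2,d]$, which covers all our hard instances, the two losses agree up to factors depending only on $d$.

A protocol measures $\omega(S)^{\otimes N}$ and returns an estimate $\hat S$ with an error bar $\hat\varepsilon$. It is *valid* if $d_B^2(\hat S,S)\le\hat\varepsilon$ with probability at least $0.9$ for every admissible $S$, of any rank. Define
$$R_N(r)=\inf\ \sup_{\operatorname{rank}S\le r}\mathbb E\,d_B^2(\hat S,S),\qquad E_N(r)=\inf_{\rm valid}\ \sup_{\operatorname{rank}S\le r}\mathbb E\,\hat\varepsilon .$$
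Both infima allow collective measurements. Asymptotics in $N$ are for fixed $\sigma$.

For a subspace $W\subset\mathcal H$, let $GW=\sum_aG_aW$. This is the support of $\Gamma S$ when $S$ has support $W$. The *visibility* of a unit vector $v\perp W$ is
$$\kappa(W,v)=\max\Big\{\Big(\sum_a|y^\dagger G_av|^2\Big)^{1/2}:\ y\perp GW,\ \|y\|\le1\Big\}.$$
It measures how strongly a new component $v$ triggers outcomes that are impossible for targets supported on $W$. The importance of such outcomes was stressed in [1,15]. We say that $W$ *hides* $v$ if $\kappa(W,v)=0$, that is, if every $G_av$ lies in $GW$. Finally, set
$$\kappa_r=\inf_{\dim W\le r,\ v}\kappa(W,v),\qquad r_c=\sup\{r:\kappa_r>0\}.$$
Faithfulness gives $\kappa_0>0$. We call $r_c$ the *critical rank*.

### B. A unified characterization of optimal scaling for mixed inputs

The next two theorems are proved in Supplementary Section II.

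**Theorem 1.** *Consider any of the three tasks, and let $r\ge1$. Then $E_N(r)=O(1/N)$ if and only if $r\le r_c$. More precisely:*

*(a) If $r\le r_c$, then $E_N(r)$ and $R_N(r)$ are $O(1/N)$. Adaptive single-copy measurements attain this without knowledge of $r$.*

*(b) If $r>r_c$, then $NE_N(r)\to\infty$ and $NR_N(r+1)\to\infty$. If a subspace of dimension at most $r$ hides a vector, then $E_N(r)$ and $R_N(r+1)$ are $\Theta(1/\sqrt N)$.*

*(c) If only trace-preserving processes are admissible, (a) still holds. For $r\le d^2-2$, the conclusions of (b) hold for $E_N(r+1)$ and $R_N(r+2)$.*

Without a rank restriction, we obtain a complete answer to the question left open in [4].

**Theorem 2.** *In QPT, $r_c=\infty$ if and only if there is a filter $J:\mathbb C^b\to\mathbb C^d$ such that $(I\otimes J)\sigma(I\otimes J)^\dagger$ is a nonzero multiple of a maximally entangled pure state. Otherwise the minimax error over all trace-preserving processes is $\Theta(1/\sqrt N)$. For $b=d$, a filter exists only if $\sigma$ is pure.*

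The filtering condition is familiar from conclusive teleportation [16]. A maximally entangled state with a heralded erasure of its ancilla satisfies it, with $b=d+1$.

The tasks can differ when the ancilla is larger than the system. Take the symmetric subspace of $\mathbb C^d\otimes\mathbb C^d$ as the ancilla, and let $L_aw\propto P_{\rm sym}(|a\rangle\otimes w)$ for $1\le a\le d$. Then $L_a^\dagger(v\otimes v)\propto v_av$, so $\sigma$ is faithful and $r_c=\infty$ for states and detectors. A filter would give $JP_{\rm sym}(x\otimes w)=z(x)w$ for a nonzero linear form $z$. By symmetry $z(x)w=z(w)x$ for all $x,w$, which is impossible. Hence $r_c$ is finite for processes.

### C. The critical rank of mixed input states

From now on $b=d$, as in the AAPT algorithm of [4]. The following results hold for every $m$, hence for all three tasks. Their proofs are in Supplementary Section III.

**Theorem 3.** *Let $2\le s\le d^2$, and let $\varrho(d,s)$ be the largest $r\in\{0,\dots,d-1\}$ such that*
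$$(r+1)(d-r-1)<s(d-rs).\tag{1}$$
*For Lebesgue-almost every $(L_1,\dots,L_s)$, the normalized input is faithful and*
$$r_c=\varrho(d,s).$$
*Moreover, a subspace of dimension $\varrho(d,s)+1$ hides a vector. The threshold satisfies*
$$\Big|\varrho(d,s)-\frac{sd}{d+s^2}\Big|<2 .$$

Thus the optimal error bar jumps from $1/N$ directly to $1/\sqrt N$ at an explicit rank. For ten qubits, $d=1024$, the values are as follows.

| Input rank $s$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 1024 |
|---|---|---|---|---|---|---|---|---|---|---|
| Critical rank | $\infty$ | 0 | 2 | 6 | 12 | 15 | 12 | 7 | 3 | 0 |

A generic mixture of two pure states has the lowest possible critical rank, whereas a mixture of 32 handles 15 Kraus operators. No special choice of mixed input improves the order of the peak.

**Theorem 4.** *For every faithful input of rank $s\ge2$, a vector is hidden by a subspace whose dimension $j$ satisfies $j\le s$ and $j(j+1)\le2d$. In particular, $r_c<\min\{s,\sqrt{2d}\}$.*

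### D. Dimension-free accuracy of random mixed inputs

The constants in Theorem 1 depend on the input. For a random input they can be compared directly with those of a maximally entangled input, for which $\Gamma X=X/d$. By a random input of rank $s$ we mean one whose $L_a$ have independent standard complex Gaussian entries before normalization.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $0<\theta\le1/2$ and*
$$r\log^3(2r)\le c\,\theta^3\min\{s,d/s\}.\tag{2}$$
*With probability at least $1-3\exp(-d)$, a random input of rank $s$ satisfies*
$$d_B^2(\Gamma X,\Gamma Y)\ge(1-\theta)\,d_B^2(X/d,Y/d)\tag{3}$$
*for all $m$ and all $X,Y\ge0$ of rank at most $r$.*

By Theorem 3, the range (2) is optimal for fixed $\theta$ up to the logarithmic factor.

**Corollary 1.** *Assume (2) with $\theta=1/2$, and fix an input satisfying (3). A collective measurement on $O(rd^2/\varepsilon)$ outputs estimates any trace-preserving process of Kraus rank at most $r$ to Choi-state infidelity $\varepsilon$, with probability at least $0.9$. The implied constant is absolute.*

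For $r\ge2$ and small $\delta$, every protocol needs $\Omega(rd^2/\delta^2)$ uses of the process to reach Choi trace error $\delta$, even with arbitrary coherent access [11, Corollary 1.3]. Infidelity $\varepsilon$ implies trace error $O(\sqrt\varepsilon)$, so Corollary 1 is optimal. Both results are proved in Supplementary Section IV.

## III. Discussion

Purity is a poor guide to the quality of an AAPT input. Every input of rank two on $\mathbb C^d\otimes\mathbb C^d$ has $r_c\le1$, however close to pure it is. In high dimension, a random input of rank about $\sqrt d$ is far from every pure state, yet it attains the optimal copy complexity up to Kraus rank of order $\sqrt d/\log^3d$.

The asymptotic statements concern exactly rank-deficient inputs, since a full-rank input has $r_c=0$. A white-noise admixture of weight $p$ changes $N$ outputs by at most $Np$ in trace distance. Corollary 1 therefore remains informative while $Np\ll1$.

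Several points remain open. The largest critical rank of a mixed input lies between $\sqrt d/2-O(1)$ and $\sqrt{2d}$, and we have not determined the constant. The exact threshold concerns $E_N$; Theorem 1 leaves one rank undecided for $R_N$, and trace preservation may shift either threshold by one. We also do not know whether the logarithm in (2) is needed.

## IV. Methods

### Adaptive tomography with a mixed input state

Let $D$ be the dimension of $\omega(S)$. For a state $\pi$ with eigenbasis $\{|i\rangle\}$, define a POVM $M_\pi$ from the projectors onto $|i\rangle$ and onto $(|i\rangle+\zeta|j\rangle)/\sqrt2$, where $i<j$ and $\zeta^4=1$. Each projector has weight $1/(2D-1)$. Measurements of this kind were used in [17], and multistage refinement in [2,3].

**Algorithm 1.**

1. Set $\omega_0=I/D$ and $K=\lfloor\log_2N\rfloor-1$.
2. For $k=1,\dots,K$, measure $2^k$ fresh copies with $M_{\omega_{k-1}}$. Let $\omega_k$ be a state whose outcome distribution is closest to the observed frequencies in Hellinger distance.
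3. Return an admissible $\hat S$ minimizing $d_B(\omega(\hat S),\omega_K)$.
4. Return as $\hat\varepsilon$ the maximum of $d_B^2(\hat S,S')$ over admissible $S'$ with $d_B^2(\Gamma\hat S,\Gamma S')\le40C_0/N$.

Here $C_0$ is the constant of Lemma 1 below.

---

# Supplemental Material

## Notation

The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. The projector onto $W$ is $P_W$, and $|v|_S=\sqrt{v^\dagger Sv}$. For $z\in\mathbb C^s$ put $L_z=\sum_az_aL_a$, and define $\mathcal G(z\otimes x)=\sum_az_aG_ax$. For $m=1$ we write $LW$ for $GW$. Constants may depend on the dimensions and on $\sigma$, except in Section IV, where they are absolute.

## I. Preliminaries on the Bures distance

We use the following standard facts about positive semidefinite matrices.

**(B1)** $d_B(S,S')$ is the minimum of $\|A-A'\|$ over factorizations $S=AA^\dagger$, $S'=A'A'^\dagger$. For given factors of equal size it equals $\min_T\|A-A'T\|$ over unitaries $T$. It is a metric, its square is additive over direct sums, and trace-non-increasing completely positive maps such as $\Gamma$ contract it.

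**(B2)** $d_B^2(S,S')\le\|S-S'\|_1\le(\sqrt{\operatorname{Tr}S}+\sqrt{\operatorname{Tr}S'})\,d_B(S,S')$.

**(B3)** $d_B^2(S,S')$ is the maximum of $\sum_i(|v_i|_S-|v_i|_{S'})^2$ over orthonormal bases [18]. In particular, $(1-t)S\le S'\le(1+t)S$ with $t\le1$ implies $d_B(S,S')\le t\sqrt{\operatorname{Tr}S}$.

The next lemma is a fixed-dimension tool. Bounds with logarithmic losses and explicit dimension dependence appear in [2,3].

**Lemma 1.** *There is $C_0=C_0(D)$ such that Steps 1–2 of Algorithm 1 give $\mathbb E\,d_B^2(\omega_K,\omega)\le C_0/N$ for every state $\omega$.*

*Proof.* Let $\pi$ have eigenvalues $\lambda_i$, and put $\eta=d_B(\omega,\pi)$. Let $h=\|\sqrt p-\sqrt{p'}\|$, where $p,p'$ are the distributions of $M_\pi$ on states $\omega,\omega'$. We claim that
$$d_B^2(\omega,\omega')\le Ch(h+\eta).\tag{S1}$$

Every measurement vector $x$ supported on $\{i,j\}$ satisfies $\big||x|_\omega-|x|_{\omega'}\big|\le Ch$. By (B3), it also satisfies $|x|_\omega\le\sqrt{\lambda_i}+\sqrt{\lambda_j}+\eta$. Polarization gives
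$$|(\omega'-\omega)_{ij}|\le Ch\big(\sqrt{\lambda_i}+\sqrt{\lambda_j}+\eta+h\big).$$
Thus $\omega'-\omega=\sqrt\pi\,Y+Y\sqrt\pi+(\eta+h)Y$ for a Hermitian $Y$ with $\|Y\|\le Ch$. Choose $A$ with $AA^\dagger=\omega$ and $\|A-\sqrt\pi\|=\eta$. Then
$$\|\omega'-(A+Y)(A+Y)^\dagger\|_1\le Ch(h+\eta),$$
and (B1) and (B2) give (S1).

Apply (S1) with $\pi=\omega_{k-1}$ and $\omega'=\omega_k$. For the empirical frequencies, the expected squared Hellinger error is at most $2^{-k}$ times the number of outcomes. Hence $\mathbb Eh^2\le C2^{-k}$. Since $Ch\eta\le C^2h^2+\eta^2/4$, the numbers $a_k=\mathbb E\,d_B^2(\omega_k,\omega)$ obey
$$a_k\le C'2^{-k}+a_{k-1}/4 .$$
So $2^ka_k$ is bounded, uniformly in $\omega$. ∎

## II. On the optimal scaling for mixed inputs

### A. A reverse inequality below the critical rank

**Proposition 1.** *If $\kappa_r>0$, there is $C$ such that $d_B(S,S')\le C\,d_B(\Gamma S,\Gamma S')$ for all $S\ge0$ of rank at most $r$ and all $S'\ge0$.*

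*Proof.* Put $\eta=d_B(\Gamma S,\Gamma S')$ and $n=md$. We first show that every unit vector $v$ satisfies
$$|v|_{S'}-|v|_S\le\eta/\kappa_r.\tag{S2}$$

Let $U=\operatorname{ran}S+\mathbb C\,S'v$, which has dimension at most $r+1$. If $P_Uv=0$, then $|v|_{S'}=0$ and there is nothing to prove. Otherwise write $P_Uv=tu$ with $\|u\|=1$ and $0<t\le1$, and let $W=U\cap u^\perp$.

Choose $y$ attaining $\kappa(W,u)$. Each $G_a^\dagger y$ is orthogonal to $W$, so
$$G_a^\dagger y=z_av+x_a,\qquad x_a\perp U,\qquad\|z\|=\kappa(W,u)/t\ge\kappa_r .$$
The choice of $U$ gives $Sx_a=0$ and $x_a^\dagger S'v=0$. Therefore
$$|y|_{\Gamma S}=\|z\|\,|v|_S,\qquad|y|_{\Gamma S'}\ge\|z\|\,|v|_{S'} .$$
By (B3), $|y|_{\Gamma S'}-|y|_{\Gamma S}\le\eta$. This proves (S2).

Now let $P$ project onto $\operatorname{ran}S$, and put $S''=PS'P$. Applying (S2) to an orthonormal basis of $\ker S$ gives
$$d_B(S',S'')\le\|(I-P)\sqrt{S'}\|\le\sqrt n\,\eta/\kappa_r .$$
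Hence $d_B(\Gamma S,\Gamma S'')\le\eta'=(1+\sqrt n/\kappa_r)\eta$. Both $S$ and $S''$ have rank at most $r$, so (S2) applies to them in both orders. By (B3), $d_B(S,S'')\le\sqrt n\,\eta'/\kappa_r$. The triangle inequality finishes the proof. ∎

### B. Proof of Theorem 1

*Upper bounds.* Lemma 1 gives $\mathbb E\,d_B^2(\Gamma\hat S,\Gamma S)\le4C_0/N$. By Markov's inequality, Algorithm 1 is valid.

If $\operatorname{rank}S\le r\le r_c$, apply Proposition 1 to $(S,\hat S)$ and to $(S,S')$ for each $S'$ in Step 4. This yields
$$d_B^2(\hat S,S)+\hat\varepsilon\le C\big[d_B^2(\Gamma\hat S,\Gamma S)+1/N\big],$$
which proves (a).

At arbitrary rank, injectivity of $\Gamma$ and (B2) give $d_B^2(S,S')\le C\,d_B(\Gamma S,\Gamma S')$ for admissible $S,S'$. So $R_N$ and $E_N$ are always $O(1/\sqrt N)$. These arguments apply equally to the trace-preserving class.

*Lower bounds.* Fix $W$ with $1\le j=\dim W\le r$ and a unit vector $v\perp W$. Put $\kappa=\kappa(W,v)$. Let $x=1$ in QST and $x=1/2$ otherwise. For small $\epsilon\ge0$, the target
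$$S_\epsilon=(x-\epsilon)P_W/j+\epsilon\,vv^\dagger$$
is admissible. By (B3), $d_B^2(S_0,S_\epsilon)\ge\epsilon$.

Split $G_av=p_a+q_a$ with $p_a\in GW$ and $q_a\perp GW$, so that $\|q_a\|\le\kappa$. By (B1), replacing each $G_av$ by $p_a$ moves $\Gamma S_\epsilon$ by at most $\kappa\sqrt{s\epsilon}$. Since $\operatorname{ran}\Gamma S_0=GW$, the resulting matrix lies between $(1\pm C\epsilon)\Gamma S_0$.

Likewise $\tau(S_\epsilon)$ lies between $(1\pm C\epsilon)\tau(S_0)$. In QDT this follows from $I-S_0\ge I/2$. In the other tasks $\tau(S_0)>0$, because $\sum_aL_a^\dagger L_a$ is positive definite with trace one and so has norm less than one. By (B3),
$$d_B\big(\omega(S_0),\omega(S_\epsilon)\big)\le\kappa\sqrt{s\epsilon}+C_{W,v}\,\epsilon.\tag{S3}$$

If $\kappa>0$, take $\epsilon=1/(400s\kappa^2N)$. If $\kappa=0$, take $\epsilon=1/(10C_{W,v}\sqrt N)$. For large $N$, the right side of (S3) is then at most $0.1/\sqrt N$. Multiplicativity of fidelity shows that the two $N$-copy states are within trace distance $0.1$.

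The open Bures balls of radius $\sqrt\epsilon/2$ about $S_0$ and $S_\epsilon$ are disjoint. Under one of the two hypotheses, any estimate therefore misses the correct ball with probability at least $0.45$. Under $S_0$, a valid error ball contains both targets with probability at least $0.7$. Consequently
$$R_N(r+1)\ge\epsilon/10,\qquad E_N(r)\ge\epsilon/10 .$$
A hidden vector gives the order $1/\sqrt N$. If $\kappa_r=0$ and no vector is hidden, let $N\to\infty$ and then $\kappa\to0$. This proves (b).

*Trace-preserving processes.* Identify a matrix $A$ with $|A\rangle\!\rangle=\sum_iA|i\rangle\otimes|i\rangle$. Let $A_1,\dots,A_j$ be an orthonormal basis of $W$, and write $v=|A\rangle\!\rangle$. For a unitary $T$, define
$$M_\epsilon=\Big(I-\frac1{2j}\sum_iA_i^\dagger A_i-\epsilon A^\dagger A\Big)^{1/2},\qquad S_\epsilon=\frac{P_W}{2j}+\epsilon\,vv^\dagger+|TM_\epsilon\rangle\!\rangle\langle\!\langle TM_\epsilon| .$$
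These processes preserve trace. Their rank is at most $j+2$, and at most $j+1$ when $\epsilon=0$. Since $I/2\le M_0^2\le I$, we have $\|M_\epsilon-M_0\|=O(\epsilon)$. Also $\operatorname{ran}\Gamma S_0\supseteq GW$ and $\tau=0$. Hence (S3) still holds.

It remains to separate the two targets. As $j\le d^2-2$, there is a unit vector $u$ orthogonal to $W$ and $v$. Put $w=|TM_0\rangle\!\rangle$. For Haar-random $T$,
$$\mathbb E|v^\dagger w|^2\le1/d,\qquad\mathbb E|u^\dagger w|^2\ge1/(2d).$$
Fix $T$ with $|v^\dagger w|^2<3|u^\dagger w|^2$. Some $v'=v+\alpha u$ with $|\alpha|^2<3$ is then orthogonal to $w$, and so lies in $\ker S_0$. Applying (B3) to $v'/\|v'\|$ gives $d_B^2(S_0,S_\epsilon)\ge\epsilon/4$. The preceding testing argument proves (c). ∎

### C. Proof of Theorem 2

After absorbing a unitary into $J$, the filtering condition says that $JL_a=z_aI$ for all $a$, with $z\ne0$.

Suppose it holds. For $v\perp W$, the vector $y=(I\otimes J^\dagger)v$ satisfies $G_a^\dagger y=\bar z_av$. Thus $y\perp GW$, and $\kappa(W,v)\ge\|z\|/\|J\|_{\rm op}$. So $r_c=\infty$.

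Suppose it fails. Take $v=|I\rangle\!\rangle/\sqrt d$ and $W=v^\perp$. Any $y\perp GW$ can be written as $(I\otimes J^\dagger)v$, and it satisfies $G_a^\dagger y\in\mathbb Cv$. This means $JL_a=z_aI$, so $z=0$. Hence $W$ hides $v$.

The process matrices
$$S_\epsilon=\frac{d-\epsilon}{d^2-1}P_W+\epsilon\,vv^\dagger$$
preserve trace, satisfy $d_B^2(S_0,S_\epsilon)\ge\epsilon$, and obey (S3) with $\kappa=0$. The rate $\Theta(1/\sqrt N)$ follows as above.

Finally, if $b=d$, a filter $J$ is invertible. All $L_a$ are then multiples of $J^{-1}$, so $s=1$. ∎

## III. The critical rank

If $W\subset\mathbb C^d$ hides $v$, then $|1\rangle\otimes W$ hides $|1\rangle\otimes v$. It therefore suffices to construct hidden vectors for $m=1$.

### A. Proof of Theorem 4

We first find $w_1$ such that $L(\mathbb Cw_1)$ has dimension at least two. Suppose there is none. If some $L_a$ has rank at least two, write $L_{a'}w=c(w)L_aw$ whenever $L_aw\ne0$. Comparing $w$, $w'$ and $w+w'$, with $L_aw$ and $L_aw'$ independent, shows that $c$ is constant. This contradicts linear independence for $a'\ne a$. If every $L_a$ has rank one, a generic $w$ shows that they share one range. This contradicts faithfulness.

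We now extend $w_1$ to a linearly independent sequence. Put $W_i=\operatorname{span}(w_1,\dots,w_i)$ and $W_0=0$, and define
$$\delta_i=\dim LW_i-\dim LW_{i-1},\qquad Z_i=\{z:L_zw_i\in LW_{i-1}\}.$$
The subspace $Z_i\subseteq\mathbb C^s$ has codimension $\delta_i$. Let $c_i\le\delta_i$ be the codimension of $Z_1+\dots+Z_i$.

Suppose $c_i>0$. Then $\delta_1\ge2$ and $\delta_2,\dots,\delta_i\ge1$, so $\dim LW_i>i$. Choose $z\notin Z_1+\dots+Z_i$. The induced map
$$L_z:\mathbb C^d/W_i\to\mathbb C^d/LW_i$$
has a nonzero kernel, because its target has smaller dimension. Lift a nonzero kernel vector to $w_{i+1}$. Then $z\in Z_{i+1}$, so $c_{i+1}<c_i$.

The construction ends with $c_{j+1}=0<c_j$ for some $j\ge1$. We have $\delta_i\ge c_i\ge j+1-i$. Hence $j\le\delta_1\le s$ and $j(j+1)/2\le\dim LW_j\le d$.

Choose a basis $z^{(1)},\dots,z^{(s)}$ of $\mathbb C^s$ with $z^{(a)}\in Z_{i(a)}$ and $i(a)\le j+1$. By the definition of $Z_i$, there are vectors
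$$\nu_a\in z^{(a)}\otimes w_{i(a)}+\mathbb C^s\otimes W_{i(a)-1}\qquad\text{with}\qquad\mathcal G\nu_a=0 .$$
Define a linear form on $W_{j+1}$ by $\ell(w_i)=t^i$. Then $(\mathrm{id}\otimes\ell)\nu_a=t^{i(a)}\big(z^{(a)}+O(1/t)\big)$, and these vectors span $\mathbb C^s$ for large $t$.

Let $W=\ker\ell$. The space $\mathbb C^s\otimes W_{j+1}$ is spanned by $\mathbb C^s\otimes W$ and the $\nu_a$. Applying $\mathcal G$ gives $LW_{j+1}=LW$. So the $j$-dimensional space $W$ hides a unit vector of $W_{j+1}\cap W^\perp$. ∎

### B. Proof of Theorem 3

We use [13, Proposition 3.4] for the dimension vector $(d,d)$.

**Proposition 2 (Reineke).** *Let $s\ge2$ and $0\le e,f\le d$. Consider the tuples of $s$ complex $d\times d$ matrices that map some $e$-dimensional subspace into a common $f$-dimensional subspace. They form a Zariski-closed set, which is the whole space if and only if*
$$(se-f)(d-f)\le e(d-e).\tag{S4}$$

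Inequality (1) is equivalent to
$$r(d+s^2)-(r+1)^2<(s-1)d.\tag{S5}$$
If it holds for some $r\le d-1$, then $rs<d$, so $r<d/2$. The left side of (S5) is increasing on $[0,d/2]$. Thus, among $0,\dots,d-1$, inequality (1) holds exactly for $r\le\varrho$. Also $\varrho+2\le d$.

For almost every tuple the $L_a$ are independent, $L_1$ is invertible, and $\Lambda$ is injective. The last property holds because $\det\sum_a\bar L_a\otimes L_a$ is a polynomial in the real and imaginary parts of the entries, and is nonzero at $(I,0,\dots,0)$. By Proposition 2, we may also assume (S4) for $(e,f)=(\dim U,\dim LU)$ and every $U\subseteq\mathbb C^d$.

*Step 1: expansion in the presence of the factor $\mathbb C^m$.* We claim that every $U\subseteq\mathcal H$ of dimension $1\le e\le\varrho+1$ satisfies
$$\dim GU>(e-1)s.\tag{S6}$$

View vectors of $\mathcal H$ as $m$ blocks in $\mathbb C^d$. Let $U_i$ consist of the $i$th blocks of those vectors in $U$ whose earlier blocks vanish. Put $e_i=\dim U_i$ and $f_i=\dim LU_i\ge e_i$. Then $\sum_ie_i=e$. The same construction applied to $GU$ gives spaces containing $LU_i$. Hence $f=\sum_if_i\le\dim GU$.

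Suppose $f\le(e-1)s$. Then $f<d$, by (1) at $r=e-1$. Since $f-f_i\ge e-e_i\ge0$ and $f\ge e$,
$$\frac{d-e_i}{d-f_i}\le\frac{d-e}{d-f}.$$
Applying (S4) to $U_i$ gives $se_i-f_i\le e_i(d-e)/(d-f)$. Summing over $i$, we obtain
$$s\big(d-(e-1)s\big)\le(se-f)(d-f)\le e(d-e).$$
This contradicts (1) at $r=e-1$ and proves (S6).

*Step 2: $\kappa_\varrho>0$.* For such $U$, the map $y\mapsto(P_UG_a^\dagger y)_a\in\mathbb C^s\otimes U$ has rank $\dim GU$. By (S6) and compactness of the Grassmannians, its largest $(e-1)s+1$ singular values are at least some $c>0$, uniformly in $U$.

Take $U=W\oplus\mathbb Cv$. The corresponding left singular vectors span a subspace of codimension $s-1$ in $\mathbb C^s\otimes U$. This subspace contains a unit vector of the form $z\otimes v$, which has a preimage $y$ with $\|y\|\le1/c$. Then $y\perp GW$, and so $\kappa(W,v)\ge c$.

*Step 3: a hidden vector.* Put $j=\varrho+1$, $e=j+1$ and $f=\min\{js,d\}$. Since (1) fails at $r=j$, inequality (S4) holds.

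Consider all $(L,W,U,V)$ such that $W\subset U$ and $LU\subseteq V$, where $W,U,V$ have dimensions $j,e,f$. They form a vector bundle over the product of a flag variety and a Grassmannian, hence an irreducible variety. By Proposition 2 it projects onto the whole space of tuples $L$.

The condition $LW=V$ is Zariski-open, and it can be met because $js\ge f$. It therefore defines a dense subset. The projection of this subset is dense and constructible, so it contains a nonempty Zariski-open set. For every tuple in that set, $W$ hides a unit vector of $U\cap W^\perp$. Together with Step 2, this gives $r_c=\varrho$.

*Step 4: the estimate.* The integer $\lfloor(s-1)d/(d+s^2)\rfloor$ satisfies (S5), so $\varrho>sd/(d+s^2)-2$. Theorem 4 gives $(\varrho+1)^2<2d$. Substituting in (S5) yields $\varrho<(s+1)d/(d+s^2)<sd/(d+s^2)+1$. ∎

## IV. Random mixed input states

### A. Proof of Theorem 5

We use the Gaussian case of [19, Theorem 3.1], combined with Dudley's bound [19, Eq. (2.1)].

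**Proposition 3 (Krahmer, Mendelson and Rauhut).** *Let $\mathcal A$ be a set of matrices with Frobenius norms at most $1$ and operator norms at most $\Delta$. Suppose its operator-norm covering numbers satisfy $\int_0^\Delta\sqrt{\log\mathcal N(u)}\,du\le\gamma\le1$. For a standard Gaussian vector $g$ and $0<t\le1$,*
$$\Pr\Big[\sup_{A\in\mathcal A}\big|\|Ag\|^2-\|A\|^2\big|\ge C(\gamma+\Delta)+t\Big]\le2\exp(-c't^2/\Delta^2).$$

Complex Gaussians are covered by separating real and imaginary parts.

Write $L_a=g_a/\sqrt Z$, where $g=[g_1,\dots,g_s]$ is a Gaussian $d\times sd$ matrix and $Z=\|g\|^2$. Put $t=\theta/4$, $e=2r$ and $k=\lceil ts\rceil$.

*Step 1: an estimate that is additive over blocks.* We claim that, with probability at least $1-2\exp(-d)$,
$$\frac1d\|g\Xi\|^2\ge\|\Xi\|^2-t\Big(\|\Xi\|^2+\frac ke\|\xi\|^2\Big),\qquad\Xi=(I_s\otimes\xi)V,\tag{S7}$$
for all $\xi\in\mathbb C^{d\times e}$ and all contractions $V\in\mathbb C^{se\times k}$.

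By homogeneity, assume the bracket is at most one. The linear map $g\mapsto g\Xi/\sqrt d$ then has Frobenius norm $\|\Xi\|\le1$. Its operator norm is $\|\Xi\|_{\rm op}/\sqrt d\le\Delta=\sqrt{e/(kd)}$.

To bound the covering numbers, rescale so that $\|\xi\|\le1$. At scale $u\le1$, discard the singular values of $\xi$ below $u/4$. At most $q=\min\{e,\lfloor16/u^2\rfloor\}$ remain. The truncated matrix has the form $(I_s\otimes\xi')V'$, with contractions $\xi'\in\mathbb C^{d\times q}$ and $V'\in\mathbb C^{sq\times k}$. Volumetric nets for these two operator-norm balls give
$$\log\mathcal N(u)\le Cq(d+sk)\log(C/u).$$

Integrating and restoring the scale, we may take
$$\gamma^2=Ce\Big(\frac1k+\frac sd\Big)\log^3(2e),$$
and then $\Delta^2\le\gamma^2/d$. By (2), $\gamma^2\le C'c\,t^2$. For small enough $c$, Proposition 3 with $t/2$ in place of $t$ proves (S7).

A Chernoff bound also gives $Z\le(1+t)sd^2$, except with probability $\exp(-t^2sd^2/4)\le\exp(-d)$. Assume both events from now on.

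*Step 2: $\mathcal G$ has few small singular values.* Let $U\subseteq\mathcal H$ have dimension between $1$ and $e$. Choose a partial isometry from $\mathbb C^e$ onto $U$, and let $\xi_1,\dots,\xi_m$ be its $d\times e$ blocks. Then $\sum_i\|\xi_i\|^2\le e$.

Let $\mathcal K\subseteq\mathbb C^s\otimes U$ have dimension $k$. An isometry onto $\mathcal K$ has blocks $\Xi_i=(I_s\otimes\xi_i)V$ for one contraction $V$, and $\sum_i\|\Xi_i\|^2=k$. Summing (S7) over $i$ gives
$$\|\mathcal GP_{\mathcal K}\|^2\ge k\mu,\qquad\mu=(1-2t)d/Z .$$
So the compression of $\mathcal G^\dagger\mathcal G$ to $\mathbb C^s\otimes U$ has at most $k-1\le ts$ eigenvalues below $\mu$. Let $\Pi$ be its spectral projector onto the remaining eigenvalues.

*Step 3: passage to the Bures distance.* Write $X=AA^\dagger$ and $Y=BB^\dagger$, where $A,B$ have $r$ columns. Take $U=\operatorname{ran}X+\operatorname{ran}Y$. By (B1), for some unitary $T$,
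$$d_B^2(\Gamma X,\Gamma Y)=\|\mathcal GQ\|^2\ge\mu\|\Pi Q\|^2,\qquad Q=I_s\otimes A-(I_s\otimes B)T .$$

Let $\{v_i\}$ be a basis of $U$ attaining (B3) for $X,Y$. Every unit vector $z\in\mathbb C^s$ satisfies
$$\|Q^\dagger(z\otimes v_i)\|\ge\big||v_i|_X-|v_i|_Y\big| .$$
The spaces $\mathbb C^s\otimes v_i$ are mutually orthogonal, and each meets $\operatorname{ran}\Pi$ in dimension at least $(1-t)s$. Summing over orthonormal bases of these intersections gives
$$\|\Pi Q\|^2\ge(1-t)s\,d_B^2(X,Y).$$
Finally,
$$\mu(1-t)s\ge\frac{(1-2t)(1-t)}{(1+t)d}\ge\frac{1-\theta}{d}.$$
Since $d_B^2(X/d,Y/d)=d_B^2(X,Y)/d$, this is (3). ∎

### B. Proof of Corollary 1

We combine (3) with three published tools.

1. There is a channel that maps $\omega^{\otimes N}$, for any state $\omega$ of rank at most $R$, to a mixture of states $(\psi\psi^\dagger)^{\otimes N}$. Each $\psi$ purifies $\omega$ with an $R$-dimensional environment [20].
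2. Measuring a state in a Haar-random basis gives an unbiased Hermitian estimate $H$ of it, with $\operatorname{Var}\operatorname{Tr}(OH)\le3\|O\|^2$ for every Hermitian $O$ [21].
3. A family of sets defined by one polynomial inequality of bounded degree in $p$ real parameters has Vapnik–Chervonenkis (VC) dimension $O(p)$ [22].

The use of VC dimension with a majority over batches follows [23].

Take $R=rs$, which is at most $d$ by (2). The possible purifications form the set $\Psi$ of vectorized matrices $[G_1A,\dots,G_sA]T$. Here $A$ has $r$ columns, $AA^\dagger$ is a trace-preserving process matrix, and $T$ is unitary. These vectors are quadratic in $p=2rd^2+2R^2\le4rd^2$ real parameters.

Apply the purification channel and condition on $\psi\in\Psi$. Form $M$ independent batch averages $H_1,\dots,H_M$, each from $\lceil30/\varepsilon\rceil$ copies. For any $O=\phi\phi^\dagger-\phi'\phi'^\dagger$ with $\phi,\phi'\in\Psi$, Chebyshev's inequality shows that
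$$\big[\operatorname{Tr}O(H_i-\psi\psi^\dagger)\big]^2\le\varepsilon\|O\|^2\tag{S8}$$
holds with probability at least $0.9$.

These events are defined by an inequality of degree eight in $2p$ parameters, so their VC dimension is $O(p)$. Take $M=Cp$. By the VC uniform convergence theorem, with probability at least $0.9$, every such $O$ satisfies (S8) in more than half of the batches.

Select any $\hat\psi\in\Psi$ that has this majority property in place of $\psi$, and return an associated process matrix $\hat X$. On the event just described, such a vector exists. For $O=\hat\psi\hat\psi^\dagger-\psi\psi^\dagger$, some batch satisfies (S8) for both vectors. Subtracting gives $\|O\|^2\le2\sqrt\varepsilon\,\|O\|$. Hence
$$d_B^2(\Gamma\hat X,\Gamma X)\le2\big(1-|\hat\psi^\dagger\psi|\big)\le\|O\|^2\le4\varepsilon .$$
By (3), $d_B^2(\hat X/d,X/d)\le8\varepsilon$, and this bounds the Choi-state infidelity. Replacing $\varepsilon$ by $\varepsilon/8$ gives the claim with $O(rd^2/\varepsilon)$ copies. ∎
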